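# RHIS: Ratio-History Importance Sampling and the Minimax Cost of Stale Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-heavy policy optimization weights each stale sample by a function of its importance ratio, as in PPO, SAPO and GIPO. However, when past policies cover the target only jointly, we show that every estimator built from logged ratios has constant error, however large the buffer. Multiple importance sampling avoids this failure, but it needs the past checkpoints. To remove that need, RHIS (Ratio-History Importance Sampling) is proposed. It uses the ratios that a sample received at its earlier replays and stores no past policy. We then determine the minimax error of checkpoint-free replay. With $N$ samples, overlap coefficient $C$ and $U$ replays per sample, it is $\Theta(\min\{1,\sqrt{C/N}+C/\sqrt{NU}\})$. The upper bound is attained by an exactly unbiased estimator with heavy-tailed replay counts, and the lower bound holds for every prioritized schedule. Uniform replay obeys a different law: it reaches the optimal rate at $U\asymp C\log(N/C)$, and its error decays more slowly than any power when $U=o(C\log(N/C))$. A further theorem gives a policy-improvement guarantee when the buffer itself trains the policies.

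## 1. Introduction

When interaction is expensive, a reinforcement learning (RL) agent keeps old trajectories and replays them many times. Its buffer then mixes data from many policy versions. In the stale regime studied by Lu et al. (2026), version gaps reach about $8\times10^4$. They observe that hard clipping leaves much of this data unused, call the effect *utilization collapse*, and replace the clip by a Gaussian weight in the log-ratio (GIPO). Their work raises a basic question: **how much of a stale buffer can be used, and how much replay does it take?**

Two approaches to reuse are common. The first reshapes the ratio between the target policy and the policy that generated the sample. It is cheap, because only one probability per sample is logged. The second divides by the mixture of all past policies. It is statistically efficient, but it evaluates new samples under old policies, which is impractical for thousands of versions of a large model.

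The gap between them is one of information. Each old version may agree with the target on only part of the state space, while the versions together cover all of it. This situation is natural when greedy actions keep changing during training (Schaul et al., 2022). The correct weight of a sample then depends on how many other versions would have produced it, and its own ratio does not reveal that number.

Replay does reveal it. Each replay computes the probability of the sample under a later version, and current methods discard this value after the update. We show that these values suffice, and we determine how many are needed.

Our contributions are as follows:

- We prove that no reshaping of the logged ratio prevents utilization collapse (Proposition 3.1). We introduce RHIS, whose simplest form subtracts the sum of a sample's past ratios before clipping.
- We determine the minimax error over all replay schedules, up to absolute constants (Theorem 5.3). An average of $\Theta(C)$ replays per sample is necessary and sufficient to match an estimator that knows every past policy.
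- We determine the error of uniform replay, the schedule used by GIPO, up to constants in the exponent (Theorem 5.4). For fixed $C$ and $U$, it is $N^{-o(1)}$, whereas a heavy-tailed schedule with the same budget achieves $N^{-1/2}$.
- We prove a guarantee that holds uniformly over a policy class when the versions are trained on the buffer by an arbitrary algorithm (Theorem 5.5).

## 2. Related Work

### 2.1 Ratio Shaping under Policy Lag

Truncation (Ionides, 2008; Espeholt et al., 2018), clipping (Schulman et al., 2017) and smooth damping (Gao et al., 2025; Lu et al., 2026) all transform a sample's own ratio. Zheng et al. (2026) select old batches by a variance criterion.

The closest guarantee without checkpoints is due to Montenegro et al. (2025). They identify two obstacles to mixture weights: the storage of old policies, and a cross-time bias that arises because later policies depend on earlier samples. Their estimator avoids both by using a corrected own ratio, and their analysis assumes bounded $\chi^2$-divergence between policies. In our setting every individual divergence from the target may be infinite.

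### 2.2 Beyond a Single Ratio: Mixtures and Streaming Estimators

The balance heuristic (Veach & Guibas, 1995) divides by the mixture density. Agarwal et al. (2017) apply it to multiple logging policies, and Kallus et al. (2021) derive efficient estimators when that density is known or can be estimated consistently. Adaptive multiple importance sampling (Cornuet et al., 2012) updates the weights of old samples, but it also evaluates new samples under old proposals. Stochastic mixture weights (West et al., 2020) likewise use cross-evaluations in both directions.

We borrow several techniques. Counting only the later occurrences of a sampled item and telescoping is the device of Alon et al. (1999). A related last-occurrence rule estimates unions of sets in a stream (Meel et al., 2021). Our unbiased rule uses the randomized antithetic multilevel method of Blanchet & Glynn (2015). Our analysis of uniform replay follows the Chebyshev and moment-matching approach of Wu & Yang (2019) to support-size estimation, with interpolation at squares as in Špalek (2008). Theorem 5.5 uses a PAC-Bayes argument for martingales (Seldin et al., 2012).

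To our knowledge, the checkpoint-free estimators and the two replay laws below are new.

## 3. Preliminaries

### 3.1 Policies and Returns

A sample $x$ is a trajectory, or a context–action pair in a one-step problem. Under a policy $\mu$, it has density $\mu(x)$ with respect to a measure $\nu$ common to all policies. Here $\mu(x)$ is the product of the action probabilities, and $\nu$ contains the initial distribution and the dynamics.

The return $Y\in[0,1]$ has a conditional law given $x$ that does not depend on the policy. With $f(x)=\mathbb E[Y\mid x]$, the value of a policy is
$$J(\pi)=\mathbb E_\pi[Y]=\int \pi f\,d\nu .$$

### 3.2 Checkpoint-Free Replay

Training has $K$ rounds. In round $k$, version $\mu_k$ collects $n$ independent samples, so the buffer ends with $N=nK$ samples. Sample $i$ logs its round $k_i$, the pair $(x_i,Y_i)$ and the probability $\mu_{k_i}(x_i)$.

A **replay** of an earlier sample $i$ in round $j$ reveals $\mu_j(x_i)$. This is the only other access to $\mu_j$, and it ends with round $j$. After round $K$, a target policy $\pi$ is given in full. We write
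$$\rho_i=\frac{\pi(x_i)}{\mu_{k_i}(x_i)},\qquad \rho_{ij}=\frac{\mu_j(x_i)}{\mu_{k_i}(x_i)} .$$
Thus $\rho_{ij}$ is the ratio that a PPO-style learner computes when it replays sample $i$ in round $j$.

A **schedule** chooses which samples to replay. It may use randomness and everything observed so far, so it includes prioritized replay. It has **replay ratio** $U$ if the expected number of replays is at most $NU$. Under **uniform replay**, each earlier sample is replayed in each round independently with probability $p=U/K\le1$.

Where $\pi(x)>0$, define the overlap of each version and of the buffer by
$$\alpha_k(x)=\min\Big\{1,\frac{\mu_k(x)}{\pi(x)}\Big\},\qquad \bar\alpha(x)=\frac1K\sum_{k=1}^K\alpha_k(x).$$
An instance has **overlap coefficient $C$** if $\bar\alpha\ge1/C$ holds $\pi$-almost surely. For deterministic policies, this says that at least a $1/C$ fraction of the versions agree with the target on each of its trajectories. No single version needs to cover the target.

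Let $R(U)$ be the minimax value of $\mathbb E|\hat J-J(\pi)|$. The infimum is over estimators and schedules of replay ratio $U$, and the supremum is over instances with overlap coefficient $C$. Let $R_{\rm unif}(U)$ be the same quantity under uniform replay.

Except in Theorem 5.5, the versions and the target are fixed independently of the samples. The same results therefore apply to a held-out part of any buffer. The letter $c$ denotes a positive absolute constant that may change between occurrences.

### 3.3 Ratio Shaping and Utilization Collapse

A ratio-shaping method assigns sample $i$ a multiplier $m(\rho_i)$, which may also depend on its age and advantage. GIPO uses $m(\rho)=\rho\exp(-\log^2\rho/2\sigma^2)$. Such methods do not use the earlier ratios $\rho_{ij}$.

**Proposition 3.1.** *Let $K=C=2$. For every $n$, every estimator that uses only the logged data and the target policy has worst-case error at least $1/6$.*

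The proof is in Appendix B.3. In the instances used there, the estimator cannot even decide whether the target is better or worse than the behavior policies.

## 4. Ratio-History Importance Sampling

RHIS estimates $\mathbb E_\pi[g(x,Y)]$ by $\hat g=\sum_i w_i\,g(x_i,Y_i)$. Taking $g=Y$ gives a value estimate $\hat J$, and taking $g=Y\nabla\log\pi(x)$ gives a policy gradient. Samples with $\pi(x_i)=0$ receive weight zero.

### 4.1 Telescoping Weights

We use the following standard identity of multiple importance sampling.

**Lemma 4.1.** *Suppose that the triples $(x_i,Y_i,w_i)$ are independent, and that $w_i$ is independent of $Y_i$ given $x_i$. Suppose also that for a sample from round $k$,*
$$\mathbb E[w_i\mid x_i=x]=\frac{\pi(x)\beta_k(x)}{n\mu_k(x)},$$
*where $\beta_k$ vanishes wherever $\mu_k$ does. Then*
$$\mathbb E\hat g=\mathbb E_\pi\Big[g\sum_k\beta_k\Big],\qquad \mathbb E\|\hat g-\mathbb E\hat g\|^2\le\sum_i\mathbb E\big[w_i^2\|g(x_i,Y_i)\|^2\big].$$

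*Proof.* The $n$ samples of round $k$ contribute $\mathbb E_\pi[g\beta_k]$ to the mean. Variances add by independence. ∎

We take $\beta_k$ to be the increment of a saturating function of the coverage supplied by versions $k,\dots,K$. This increment involves no version older than $k$. The increments telescope, so they sum to one once the total coverage is large enough.

### 4.2 The Clipped Rule

Under uniform replay, each sample stores one running sum,
$$h_i=\sum_{j:\ i\text{ replayed in round }j}\rho_{ij}.$$
For a level $L>0$, set $M=NL/U$ and
$$w_i=\frac1M\,\operatorname{clip}(L\rho_i-h_i,\,0,\,1).\tag{1}$$
With $h_i=0$, this is truncated importance sampling. The offset $h_i$ removes weight from a sample when later versions cover the same region.

### 4.3 The Unbiased Rule

Let $1\le C\le K$. On entering the buffer, a sample from round $k$ draws a level $l\ge1$ with probability $q_l=(2^{3/2}-1)2^{-3l/2}$. It then draws $2^l\lceil C\rceil$ independent rounds $j_1,j_2,\dots$ uniformly from $\{k+1,\dots,k+K\}$. It is replayed in those that are at most $K$. The expected number of replays is at most $9C$.

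Once $\pi$ is known, put $Z_t=C\alpha_{j_t}(x_i)$ if $j_t\le K$, and $Z_t=0$ otherwise. Let $Z^0$ be the mean of the first $\lceil C\rceil$ of these values, and let $Z',Z''$ be the means of the two halves of the whole list. Define
$$a_k=\frac CK\alpha_k(x_i),\qquad \varphi(z)=\int_0^1 3(1-z-ta_k)_+^2\,dt,$$
$$\Delta_l=\varphi\Big(\frac{Z'+Z''}2\Big)-\frac{\varphi(Z')+\varphi(Z'')}2 .$$
The weight is
$$w_i=\frac CN\min\{1,\rho_i\}\Big(\varphi(Z^0)+\frac{\Delta_l}{q_l}\Big).\tag{2}$$

### 4.4 Desirable Properties

**No checkpoints.** Both rules evaluate only the current policy.

**Target independence.** The stored values do not involve $\pi$, so one history serves every later target.

**Boundedness or unbiasedness.** Rule (1) has weights in $[0,1/M]$. Rule (2) allows signed weights, and in return it is exactly unbiased under overlap.

The procedure is summarized in Appendix A.

## 5. Theory Foundation

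Complete proofs are in Appendix B.

### 5.1 Finite-Sample Control of the Estimators

The first two theorems hold on every instance, with no overlap assumption.

**Theorem 5.1 (Clipped rule).** *Under uniform replay, rule (1) satisfies*
$$\mathbb E\hat g=\mathbb E_\pi[(1-b(x))\,g],\qquad \mathbb E\|\hat g-\mathbb E\hat g\|^2\le\frac{\mathbb E_\pi\|g\|^2}{M}$$
*for a function $b$ with values in $[0,1]$. If $L=U/(2C)$, then $M=N/(2C)$, and $b(x)\le e^{-U/(8C)}$ wherever $\bar\alpha(x)\ge1/C$.*

**Theorem 5.2 (Unbiased rule).** *For $1\le C\le K$, rule (2) satisfies*
$$\mathbb E\hat g=\mathbb E_\pi\Big[\big(1-(1-C\bar\alpha(x))_+^3\big)\,g\Big],\qquad \mathbb E\|\hat g-\mathbb E\hat g\|^2\le \frac{cC}{N}\,\mathbb E_\pi\|g\|^2 .$$
*In particular, it is exactly unbiased on instances with overlap coefficient $C$.*

Under overlap, the stale buffer thus has the same error bound as a constant multiple of $N/C$ on-policy samples.

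### 5.2 The Minimax Cost of Stale Replay

**Theorem 5.3 (Optimal replay).** *For all $4\le C\le K$, $n\ge1$ and $U>0$,*
$$R(U)\asymp\min\Big\{1,\ \sqrt{\frac CN}+\frac{C}{\sqrt{NU}}\Big\},$$
*with absolute implied constants. The lower bound of order $\sqrt{C/N}$ holds even for estimators that know all the versions.*

Small error $\varepsilon$ therefore costs $\Theta(C/\varepsilon^2)$ interactions and $\Theta(C^2/\varepsilon^2)$ replays. The optimal schedule is fixed in advance, so adaptive prioritization can improve only the constant.

**Theorem 5.4 (Uniform replay).** *Let $\ell=\log(N/C)$. Assume $C\ge4$, $\ell\ge7$, $K\ge4C\ell^2$ and $0<U\le K$. Put*
$$\Psi=\min\Big\{\ell,\ \sqrt{U\ell/C}\Big\}.$$

1. *If $U\ge\ell$, then $c^{-1}e^{-c\Psi}\le R_{\rm unif}(U)\le c\,e^{-\Psi/c}$.*
2. *If $U\ge4C\ell$, then $R_{\rm unif}(U)\asymp\sqrt{C/N}$, and rule (1) attains this rate.*
3. *Along any sequence with $\ell\to\infty$ and $U=o(C\ell)$, we have $R_{\rm unif}(U)\ge(N/C)^{-o(1)}$.*

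The two schedules differ because small bias requires some samples to be replayed many times. Uniform replay makes such samples exponentially rare. Rule (2) makes them only polynomially rare at the same average cost.

The lower bounds that involve $U$ use deterministic versions, but they do not depend on exact zeros. Mixing each version with the uniform policy at rate $\epsilon$ changes the experiment by at most $N\epsilon$ in total variation, after relabeling the observed probabilities. It reduces $\bar\alpha$ by a factor of at most $1-\epsilon$.

### 5.3 Improvement Guarantee When the Buffer Trains the Policies

In training, later versions depend on the samples whose weights they determine. We handle this dependence with a smooth counterpart of rule (1):
$$w_i(\pi)=\frac UN\,\rho_i\big(1-e^{-1/\rho_i}\big)\,e^{-h_i/\rho_i},\qquad \hat J(\pi)=\sum_iw_i(\pi)Y_i.\tag{3}$$

**Theorem 5.5.** *Let $\Pi$ be a finite policy class, and use uniform replay. Let each $\mu_j\in\Pi$ be chosen by an arbitrary rule from the samples, returns and replay decisions of earlier rounds. For $\delta\in(0,1)$, put*
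$$D=(U+1)\log|\Pi|+\log(3/\delta),\qquad \varepsilon=11\sqrt{UD/N},$$
*and assume $UD\le N$. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,*
$$-\varepsilon\le J(\pi)-\hat J(\pi)\le\varepsilon+\mathbb E_\pi\big[e^{-U\bar\alpha(x)/2}\big],$$
*where $\bar\alpha$ is computed from $\pi$ and the realized versions.*

Consequently, any maximizer $\hat\pi$ of $\hat J$ over $\Pi$ satisfies
$$J(\hat\pi)\ge J(\pi)-2\varepsilon-\mathbb E_\pi\big[e^{-U\bar\alpha/2}\big]\qquad\text{for every }\pi\in\Pi .$$
Take $U=C\log N$, provided this is at most $K$. Then $\hat\pi$ competes with every policy that the buffer overlaps with coefficient $C$, up to an error of
$$O\Big(C\log N\sqrt{\log(3|\Pi|/\delta)/N}\Big).$$
The bound contains no trust-region penalty and does not grow with the number of versions.

## 6. Analytic Bias–Variance Study

Consider contexts of three hidden colors, in equal proportions, and two actions. Version $\mu_1$ plays action 1 on colors 1 and 2. Version $\mu_2$ plays it on colors 2 and 3. The target always plays action 1, and action 0 pays a fair coin.

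In case A, action 1 pays 1 on colors 1 and 3 and pays 0 on color 2. In case B, these payoffs are reversed. Both versions have value $1/2$ in both cases, while the target has value $2/3$ or $1/3$.

For either version, the joint law of the ratio and the return is the same in the two cases. Every multiplier $m(\rho)$ therefore gives the same mean in both.

Now replay the first batch once and apply rule (1) with $L=1$ and $U=2$. The old samples of color 2 receive weight zero, because $\mu_2$ repeats their action. Each color is then counted exactly once.

| Estimator | Worst bias over A and B | Variance |
|---|---|---|
| Any multiplier $m(\rho)$, including GIPO at every $\sigma$ | at least $1/6$ | depends on $m$ |
| RHIS, rule (1) | $0$ | $4/(9n)$ in A, $2/(9n)$ in B |

## 7. Conclusion and Future Work

When past policies cover the target only jointly, the current ratio of a sample cannot determine its proper weight. Its earlier ratios can, without any checkpoint. We determined the minimax error as a function of the replay budget, and showed that uniform replay can fall far short of it.

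Three limitations remain. First, the matching bounds concern versions that are independent of the evaluated samples. Theorem 5.5 removes this condition at the cost of a factor $\sqrt C\log N$ and a dependence on the policy class, and we do not know whether that factor is necessary. Second, our weights use trajectory probabilities, so $C$ can grow exponentially with the horizon. Per-step surrogates with changing state distributions need a separate analysis. Third, we have not evaluated RHIS empirically.

## Appendix A. Algorithm Pseudocode

**Algorithm 1: RHIS with uniform replay**

1. For each round $j=1,\dots,K$:
   1. Replay each earlier sample $i$ with probability $U/K$, and add $\rho_{ij}$ to $h_i$.
   2. Collect $n$ samples with $\mu_j$, log their probabilities, and set their sums $h_i$ to zero.
   3. Overwrite $\mu_j$ with the next version.
2. Given $\pi$, compute the weights by (1) or (3), and return $\sum_iw_i\,g(x_i,Y_i)$.

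For rule (2), use the replay rounds of Section 4.3 and store the individual ratios in place of their sum.

## Appendix B. Additional Proofs

We use the multiplicative Chernoff bound: a sum of independent $[0,1]$-valued variables with mean at least $m$ falls below $m/2$ with probability at most $e^{-m/8}$. We also use, with $\rho=\pi/\mu_k$,
$$\rho\,\alpha_k=\min\{1,\rho\},\qquad \mu_k\min\{1,\rho\}^2\le\pi\alpha_k.\tag{4}$$
Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 5.1

Fix $x$ with $\pi(x)>0$. Let $r_j=\mu_j(x)/\pi(x)$, let $\xi_j$ be independent Bernoulli$(p)$ variables, and put $T_k=\sum_{j\ge k}\xi_jr_j$.

For a sample from round $k$, we have $\rho_i=1/r_k$, and $h_i$ has the law of $T_{k+1}/r_k$. Moreover,
$$\operatorname{clip}\Big(\frac{L-T_{k+1}}{r_k},0,1\Big)=\frac{\min\{L,T_{k+1}+r_k\}-\min\{L,T_{k+1}\}}{r_k}.$$
Since $1/M=p/(nL)$ and $\xi_k$ is independent of $T_{k+1}$, Lemma 4.1 applies with
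$$\beta_k=\mathbb E\big[\min\{1,T_k/L\}-\min\{1,T_{k+1}/L\}\big].$$
These terms sum to $1-b(x)$, where $b(x)=\mathbb E(1-T_1/L)_+$.

For the variance, use $w_i^2\le w_i/M$ and apply the mean identity to $\|g\|^2$.

Finally, $T_1\ge\sum_j\xi_j\alpha_j$, and the latter sum has mean $U\bar\alpha(x)$. If $\bar\alpha(x)\ge1/C$ and $L=U/(2C)$, the Chernoff bound gives $b(x)\le e^{-U/(8C)}$. ∎

### B.2 Proof of Theorem 5.2

Fix $x$ and $k$. Put $\lambda_k=\sum_{j\ge k}a_j$ and $F(z)=1-(1-z)_+^3$. The variables $Z_t$ are independent, lie in $[0,C]$, and have mean $\lambda:=\lambda_{k+1}$.

The function $\varphi$ takes values in $[0,3]$ on $[0,\infty)$, vanishes on $[1,\infty)$, and has a 6-Lipschitz derivative. It satisfies
$$a_k\varphi(\lambda_{k+1})=F(\lambda_k)-F(\lambda_{k+1}).$$
Write $\hat\varphi=\varphi(Z^0)+\Delta_l/q_l$.

**Step 1: Second moment.** We claim that
$$\mathbb E\hat\varphi^2\le c\,e^{-\lambda/16}.\tag{5}$$
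We start from $\mathbb E\hat\varphi^2\le2\mathbb E\varphi(Z^0)^2+2\sum_l\mathbb E\Delta_l^2/q_l$, where $\mathbb E\Delta_l^2$ is computed at the fixed level $l$.

Suppose $\lambda\le2$. Smoothness gives $|\Delta_l|\le\frac34(Z'-Z'')^2$. The variable $Z'-\lambda$ is a sum of independent centered terms bounded by $2^{1-l}$, with total variance $v\le2^{1-l}\lambda$. Its fourth moment is at most $3v^2+4^{1-l}v\le c\,4^{-l}$. The same holds for $Z''$. Hence $\mathbb E\Delta_l^2\le c\,4^{-l}$, and the series is bounded by $c\sum_l2^{-l/2}$.

Suppose $\lambda>2$. Then $\varphi(Z^0)=0$ unless $Z^0<\lambda/2$, and $\Delta_l=0$ unless $\min\{Z',Z''\}<\lambda/2$. Both quantities are at most 3 in absolute value. The Chernoff bound gives
$$\mathbb E\hat\varphi^2\le18e^{-\lambda/8}+36\sum_{l\ge1}q_l^{-1}e^{-2^{l-1}\lambda/8}\le c\,e^{-\lambda/16}.$$
This proves (5).

**Step 2: Mean.** Let $\bar Z_l$ be the mean of $2^l\lceil C\rceil$ draws. Then
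$$\mathbb E\Delta_l=\mathbb E\varphi(\bar Z_l)-\mathbb E\varphi(\bar Z_{l-1}).$$
By Step 1, $\hat\varphi$ is integrable. The law of large numbers and bounded convergence therefore give
$$\mathbb E\hat\varphi=\lim_l\mathbb E\varphi(\bar Z_l)=\varphi(\lambda_{k+1}).$$
By (4), Lemma 4.1 applies with $\beta_k=F(\lambda_k)-F(\lambda_{k+1})$. These terms sum to $F(\lambda_1)=F(C\bar\alpha(x))$.

**Step 3: Variance.** By (4) and (5),
$$\sum_i\mathbb E[w_i^2\|g\|^2]\le\frac{cC}{N}\,\mathbb E_\pi\Big[\|g\|^2\sum_ka_ke^{-\lambda_{k+1}/16}\Big].$$
Since $a_k=\lambda_k-\lambda_{k+1}\le1$, the inner sum is at most $e^{1/16}\int_0^\infty e^{-z/16}\,dz$. ∎

### B.3 Hidden Labels and Proof of Proposition 3.1

The main lower bounds use one-step problems with contexts uniform on $\{1,\dots,S\}$. Each context receives an independent hidden label from a fixed finite distribution. The label determines the action of every version and the means of the Bernoulli rewards. This defines a prior over instances.

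**Lemma B.1.** *Consider two such priors with a common target policy. Let $J_0,J_1$ be the prior means of $J(\pi)$. Let $Q_0,Q_1$ be the laws of the observations conditional on the $N$ sampled contexts being distinct. Every estimator has, on some instance in the support of one of the priors, error at least*
$$\tfrac12|J_1-J_0|\,(1-N^2/S)\,\big(1-\mathrm{TV}(Q_0,Q_1)\big)-S^{-1/2}.$$

*Proof.* The value $J(\pi)$ is an average of $S$ independent variables in $[0,1]$. Its expected distance from its prior mean is therefore at most $S^{-1/2}$. The contexts are distinct with probability at least $1-N^2/S$. Finally, integrating the triangle inequality against the minimum of the two laws gives
$$\mathbb E_{Q_0}|\hat J-J_0|+\mathbb E_{Q_1}|\hat J-J_1|\ge|J_1-J_0|\big(1-\mathrm{TV}(Q_0,Q_1)\big).\qquad∎$$

Under $Q_0$ and $Q_1$, each sample has its own independent label. Our total variation bounds will hold for all large $S$, so we let $S\to\infty$ throughout.

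**Proof of Proposition 3.1.** Use the two cases of Section 6, with independent uniform colors as labels. Every instance has $\bar\alpha\ge1/2$. In both cases, each version plays action 1 with probability $2/3$, and the return is a fair coin given the action. Hence $Q_0=Q_1$, while $|J_1-J_0|=1/3$. Apply Lemma B.1. ∎

### B.4 Proof of Theorem 5.3

**Step 1: Upper bound.** Retain each sample independently with probability $\kappa=\min\{1,U/(9C)\}$. Apply rule (2) to the retained samples, and divide their weights by $\kappa$. The replay ratio is at most $U$, and the estimator remains unbiased. By Step 3 of Appendix B.2, its variance is at most
$$\frac{cC}{\kappa N}\le c\Big(\frac CN+\frac{C^2}{NU}\Big).$$
The constant estimator $1/2$ supplies the other term of the minimum.

**Step 2: The sample lower bound.** Use one context. Every version plays action 1 with probability $1/C$, and the target always plays it. Let this action have mean reward $1/2$ or $1/2+\delta$, where $\delta=\frac14\sqrt{C/N}\le\frac14$.

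The KL divergence between the two experiments is at most $4\delta^2N/C=1/4$. By Pinsker's inequality, their total variation is below $0.36$. The two-point inequality in the proof of Lemma B.1 shows that every estimator has worst-case error at least
$$\tfrac1{16}\sqrt{C/N}.\tag{6}$$
This holds even if the versions are known.

**Step 3: Instances for the replay lower bound.** Put $v=\lceil K/C\rceil\le2K/C$ and $A=\lfloor C/4\rfloor\ge C/8$. The actions are $0,1,\dots,A$.

In each context, draw independent variables $I_1,\dots,I_A$, equal to 1 with probability $2/3$ and to 2 otherwise. Assign the versions to actions uniformly at random, with exactly $vI_a$ versions playing each action $a\ge1$. The remaining versions play action 0. This is possible because $2vA\le K$.

Put $B_a=3-2I_a\in\{-1,1\}$. Then $\mathbb EB_a=1/3$. However, conditional on a given version playing $a$, the variable $B_a$ has mean zero, because $\frac23\cdot v=\frac13\cdot2v$.

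The target always plays one action $a^*\ge1$, so $\bar\alpha\ge v/K\ge1/C$. Under hypothesis 0, all rewards are fair coins. Under hypothesis 1, action $a^*$ has mean reward $1/2+\delta B_{a^*}$, where $\delta\le1/4$. Thus $J_1-J_0=\delta/3$.

Fix a schedule. Under $Q_0$, its behavior does not depend on $a^*$, since the target is revealed only at the end. For large $S$, it makes at most $2NU$ replays in expectation under $Q_0$. Let $\tau_i$ be the number of replays of sample $i$, and let $\mathcal I$ be the set of samples whose action is $a^*$. We can choose $a^*$ so that
$$\mathbb E_0\sum_{i\in\mathcal I}\tau_i\le\frac{2NU}{A}\le\frac{16NU}{C}.\tag{7}$$

**Step 4: Likelihood ratio.** For $i\in\mathcal I$, let $B^{(i)}$ be the value of $B_{a^*}$ in its context. Let $\hat B_i$ be the conditional mean of $B^{(i)}$ under $Q_0$, given all observations.

Each observation constrains the label of only one sample, and the schedule depends only on earlier observations and its own randomness. The labels therefore remain conditionally independent. It follows that
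$$\frac{dQ_1}{dQ_0}=\prod_{i\in\mathcal I}(1+z_i),\qquad z_i=2\delta(2Y_i-1)\hat B_i .$$
Under $Q_0$, returns are fair coins independent of the labels. By the tower property, $\mathbb E_0\sum_{i\in\mathcal I}z_i=0$. Using $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we obtain
$$\mathrm{KL}(Q_0\|Q_1)\le4\delta^2\,\mathbb E_0\sum_{i\in\mathcal I}\hat B_i^2.\tag{8}$$

**Step 5: Information per replay.** Fix a sample and condition on its action being $a^*$. Call a replay a *hit* if the current version also plays $a^*$ in that context.

The posterior mean of $B^{(i)}$ is a martingale in $[-1,1]$. It starts at zero and moves only at replays of sample $i$. Each replay has two outcomes, so the conditional expected absolute increment is at most four times the conditional probability of a hit. Hence
$$\mathbb E_0\hat B_i^2\le\mathbb E_0|\hat B_i|\le4\,\mathbb E_0[\text{number of hits}].$$

At the $t$-th replay, at least $K-t$ versions are unexamined, and at most $2v$ of them are hits. For $t\le K/2$, exchangeability bounds the hit probability by $4v/K$. The number of hits at later replays is at most $2v\,\mathbf 1\{\tau_i>K/2\}\le4v\tau_i/K$. The expected number of hits is therefore at most
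$$\frac{8v}K\,\mathbb E_0\tau_i\le\frac{16}C\,\mathbb E_0\tau_i .$$

Combining this with (7) and (8) gives $\mathrm{KL}(Q_0\|Q_1)\le4096\,\delta^2NU/C^2$. Take
$$\delta=\min\Big\{\frac14,\ \frac{C}{128\sqrt{NU}}\Big\}.$$
The divergence is then at most $1/4$, and Lemma B.1 gives $R(U)\ge\delta/10$. Together with (6), this proves the theorem. ∎

### B.5 Proof of Theorem 5.4: Upper Bounds

Put $u=U/C$ and $d=\lfloor\ell/7\rfloor\ge\ell/14$. Theorem 5.1 gives
$$R_{\rm unif}(U)\le\sqrt2\,e^{-\ell/2}+e^{-u/8}.$$
With (6), this proves part 2. It also proves the upper bound in part 1 when $u>d$. Assume from now on that $u\le d$.

**Step 1: Poisson counts.** Once $\pi$ is known, assign to each sample a count $Z_j$ for each later round $j$. If the sample was not replayed in that round, set $Z_j=0$. Otherwise, draw $Z_j$ from
$$p^{-1}\big(\mathrm{Poisson}(p\alpha_j)-(1-p)\delta_0\big),$$
where $\delta_0$ is the point mass at zero. This is a probability distribution because $e^{-p\alpha_j}\ge1-p$.

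Given $x$, the counts are independent $\mathrm{Poisson}(p\alpha_j)$ variables. For a sample from round $k$, let $Z_k$ be a further independent variable with law $\mathrm{Poisson}(p\alpha_k)$. Write $T_k=\sum_{j\ge k}Z_j$.

**Step 2: The estimator.** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and define
$$P(\lambda)=\frac{\mathsf T_d\big(1+(u-\lambda)/(2d)\big)}{\mathsf T_d\big(1+u/(2d)\big)},\qquad G(h)=P^{(h)}(0).$$
Then $G(0)=1$, and $G(h)=0$ for $h>d$. Give a sample from round $k$ the weight
$$w_i=\frac{\rho_i}{n}\,\mathbb E_{Z_k}\big[G(T_{k+1})-G(T_{k+1}+Z_k)\big].$$
Lemma 4.1 applies with $\beta_k=\mathbb E[G(T_{k+1})-G(T_k)]$. By Taylor's formula,
$$\sum_k\beta_k=1-e^{-\lambda}P(\lambda),\qquad \lambda=U\bar\alpha(x)\ge u .$$

**Step 3: Bias.** For $u\le\lambda\le u+4d$, the numerator of $P$ is at most 1 in absolute value. For larger $\lambda$, the bound $|\mathsf T_d(y)|\le(2|y|)^d$ for $|y|\ge1$ shows that it is at most $(\lambda/d)^d\le e^\lambda$.

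The denominator is at least $\frac12(1+\sqrt{u/d})^d\ge\frac12\,2^{\sqrt{ud}}$. The bias is therefore at most $2\cdot2^{-\sqrt{ud}}$.

**Step 4: Variance.** On the complex circle $|\lambda|=d$, the argument of the numerator has modulus at most 2. The roots of $\mathsf T_d$ lie in $[-1,1]$, and the denominator is at least 1, so $|P|\le6^d$ there. Cauchy's estimate gives $|G(h)|\le h!\,d^{-h}6^d\le6^d$ for $h\le d$.

Since $\Pr(Z_k\ge1)\le p\alpha_k$, we obtain from (4) that
$$|w_i|\le\frac{2p}{n}\,6^d\min\{1,\rho_i\}\,\mathbf 1\{T_{k+1}\le d\},$$
$$\sum_i\mathbb Ew_i^2\le\frac{4p}{n}\,36^d\,\mathbb E_\pi\sum_kp\alpha_k\Pr(T_{k+1}\le d).$$
We have $p\alpha_k\le2\Pr(Z_k\ge1)$. At most $d+1$ indices $k$ satisfy both $Z_k\ge1$ and $T_{k+1}\le d$. The inner sum is thus at most $2(d+1)$.

Using $p/n=ue^{-\ell}\le de^{-\ell}$, the variance is at most
$$16d^2\,36^de^{-\ell}\le16e^{5d-\ell}\le16e^{-2d}.$$
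The total error is at most $4e^{-d}+2\cdot2^{-\sqrt{ud}}\le6\cdot2^{-\sqrt{ud}}$. Since $d\ge\ell/14$, the upper bound in part 1 follows. ∎

### B.6 Proof of Theorem 5.4: Lower Bounds

**Lemma B.2.** *Let $1\le t\le d$ be integers, and put $u=U/C$. Suppose that*
$$K\ge Ct^2,\qquad 4d^2\le Ct^2,\qquad 4e^\ell d^2\Big(\frac{8e\,ud}{t^2}\Big)^d\le\frac12.\tag{9}$$
*Then $R_{\rm unif}(U)\ge e^{-6t}/4$.*

*Proof.* **Step 1: Interpolation weights.** Put $v=\lceil K/(Ct^2)\rceil$ and $m_i=v(t^2+i^2)$ for $0\le i\le d$. With $\theta=4d^2/(Ct^2)\le1$, we have $K/C\le m_i\le\theta K$. Define
$$\gamma_i=\prod_{j\ne i}\frac{m_j}{m_j-m_i},\qquad\Gamma=\sum_i|\gamma_i| .$$
Lagrange interpolation gives $\sum_i\gamma_iP(m_i)=P(0)$ for every polynomial $P$ of degree at most $d$.

The product $\prod_{j\ne i}|j^2-i^2|$ equals $(d!)^2$ for $i=0$. For $i\ge1$, it equals $(d-i)!(d+i)!/2\ge(d!)^2/2$. Therefore
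$$\Gamma\le\prod_{j\ge1}\Big(1+\frac{t^2}{j^2}\Big)\sum_{i\in\mathbb Z}\frac{t^2}{t^2+i^2}\le e^{4t}(1+4t)\le e^{6t}.$$
The middle inequality compares the sums with the integrals $\int_0^\infty\log(1+t^2/y^2)\,dy$ and $\int_{\mathbb R}t^2/(t^2+y^2)\,dy$, both of which are below $4t$.

**Step 2: Two priors.** In each context, draw an index $I$ with probability $|\gamma_I|/\Gamma$. Then draw a uniformly random set $\mathcal S$ of $m_I$ versions. These versions play action 1, and the others play action 0. The target always plays action 1, so $\bar\alpha\ge1/C$.

Action 0 pays a fair coin. Under hypothesis $\pm$, action 1 pays $\mathbf 1\{\pm\gamma_I>0\}$. Since $\sum_i\gamma_i=1$, the two prior values differ by $1/\Gamma$.

**Step 3: Indistinguishability.** Fix a sample from round $k$, and condition on its set $\mathcal T$ of replay rounds. The two laws agree on the event that its action is 0.

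For $\mathcal A\subseteq\mathcal T$, consider the event that the action is 1, that $\mathcal S\cap\mathcal T=\mathcal A$, and that $Y=1$. By inclusion–exclusion, its probabilities under the two hypotheses differ by
$$\sum_{\mathcal A\subseteq\mathcal B\subseteq\mathcal T}(-1)^{|\mathcal B\setminus\mathcal A|}\sum_i\frac{\gamma_i}{\Gamma}\,\frac{(m_i)_{|\mathcal B|+1}}{(K)_{|\mathcal B|+1}},$$
where $(m)_b$ is the falling factorial. For $Y=0$, the difference has the opposite sign.

The inner sum vanishes when $|\mathcal B|<d$, because $(m)_{|\mathcal B|+1}$ then has degree at most $d$ and is zero at $m=0$. Otherwise, it is at most $\theta^{|\mathcal B|+1}$ in absolute value.

Sum over $\mathcal A$ and use $\mathbb E\binom{|\mathcal T|}{b}\le U^b/b!$. The total variation for one sample is at most
$$\theta\sum_{b\ge d}\frac{(2U\theta)^b}{b!}\le\theta\Big(\frac{2eU\theta}{d}\Big)^d .$$
Here we used $2U\theta\le d$, which follows from the last condition in (9).

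The samples are independent, so the full total variation is at most $N$ times this quantity. Since $N\theta\le4e^\ell d^2$ and $2eU\theta/d=8e\,ud/t^2$, it is at most $1/2$. Lemma B.1 now gives error at least $1/(4\Gamma)$. ∎

**Part 1.** Take $d=\lceil\ell\rceil\le2\ell$ and $t=\lceil13\sqrt{ud}\,\rceil$.

If $t>d$, then $\Psi\ge\ell/13$, and (6) gives the claim.

If $t\le d$, we verify (9). First, $K\ge4C\ell^2\ge Ct^2$. Second, $U\ge\ell$ gives $Ct^2\ge169Ud\ge4d^2$. Third, $8e/169<e^{-2}$, so the last expression in (9) is at most $4d^2e^{-d}<1/2$ for $d\ge7$. In this case $\Psi=\sqrt{u\ell}$ and $t\le1+19\Psi$, so Lemma B.2 gives the claim.

**Part 3.** Fix $\epsilon\in(0,1)$, and take $t=d=\lceil\epsilon\ell\rceil$. The first two conditions in (9) follow from the hypotheses of the theorem. The third holds eventually because $u/d\to0$. Hence $R_{\rm unif}(U)\ge e^{-6\epsilon\ell-6}/4$ eventually, for every such $\epsilon$. ∎

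### B.7 Proof of Theorem 5.5

Put $M=N/U=n/p$. For a target $\pi$, work on the set $\{\pi>0\}$ and define
$$e_j=e^{-\mu_j/\pi},\qquad a_j=p(1-e_j).$$
Let $\xi_{ij}$ indicate a replay of sample $i$ in round $j$. The weight (3) after round $j\ge k_i$ is
$$w_i^{(j)}=\frac{\rho_i\,a_{k_i}(x_i)}{n}\prod_{k_i<t\le j}e_t(x_i)^{\xi_{it}}\in[0,1/M].$$

Let $G=(G_1,\dots,G_K)$ be functions with values in $[0,1]$. Let $y$ denote either the return $Y$ or the constant 1. Define
$$\Xi_y(G)=\sum_j\Big[\sum_{i:k_i=j}y_iw_i^{(j)}G_j-\mathbb E_\pi[y\,a_jG_j]-\sum_{i:k_i<j}y_iw_i^{(j-1)}(\xi_{ij}-p)(1-e_j)G_j\Big],$$
$$V_{\rm new}(G)=\sum_j\mathbb E_\pi[a_jG_j],\qquad V_{\rm old}(G)=\sum_j\sum_{i:k_i<j}w_i^{(j-1)}a_jG_j,$$
and put $V=V_{\rm new}+V_{\rm old}$. In sums over $i$, functions are evaluated at $x_i$. The expectation $\mathbb E_\pi$ is over a fresh sample, with all functions held fixed. Both $\Xi_y$ and $V$ are linear in $G$.

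**Step 1: A fixed sequence $G$.** Condition on the past and on $\mu_j$. Round $j$ contributes to $\Xi_y(G)$ a sum of independent centered terms, each at most $1/M$ in absolute value. Their variances sum to at most $1/M$ times the contribution of round $j$ to $V(G)$, which is known before that round.

Since $e^z\le1+z+z^2$ for $|z|\le1$, iterated conditioning gives
$$\mathbb E\exp\big(\pm\lambda\Xi_y(G)-\lambda^2V(G)/M\big)\le1\qquad(0<\lambda\le M).\tag{10}$$

**Step 2: Dependence on future versions.** For $\kappa\in\{1,\frac12\}$, put
$$G_j^\kappa=\prod_{t>j}(1-\kappa a_t).$$
This sequence depends on the future, so (10) does not apply directly.

Let $\zeta$ be an auxiliary random set that contains each round independently with probability $p$. Then
$$G_j^\kappa=\mathbb E_\zeta\prod_{t>j,\ t\in\zeta}\big(1-\kappa(1-e_t)\big).\tag{11}$$
For fixed $\zeta$ and $\pi$, the sequence inside this expectation is determined by the tuple $(\mu_t)_{t\in\zeta}\in\Pi^{|\zeta|}$.

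Fix a sign, $y$, $\kappa$ and $\lambda$. Average (10) over a uniform $\pi\in\Pi$, over $\zeta$, and over a uniform tuple in $\Pi^{|\zeta|}$. By Markov's inequality, the averaged exponential is at most $3/\delta$ with probability at least $1-\delta/3$.

On this event, keep only a given $\pi$ and, for each $\zeta$, the realized tuple. These terms carry the factor $|\Pi|^{-1-|\zeta|}$. Apply Jensen's inequality over $\zeta$, and use linearity, (11) and $\mathbb E|\zeta|=U$. We obtain, for all $\pi\in\Pi$,
$$\pm\Xi_y(G^\kappa)\le\frac{\lambda V(G^\kappa)}{M}+\frac D\lambda.\tag{12}$$
We use (12) three times, so all uses hold together with probability at least $1-\delta$.

**Step 3: A pathwise identity.** Consider $X_j=\sum_{i:k_i\le j}y_iw_i^{(j)}G^\kappa_j(x_i)$. We have
$$G_{j-1}^\kappa=(1-\kappa a_j)G_j^\kappa,\qquad w_i^{(j)}=w_i^{(j-1)}\big(1-\xi_{ij}(1-e_j)\big).$$
Summing the increments of $X_j$ gives
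$$\sum_iy_iw_i^{(K)}=\Xi_y(G^\kappa)+\sum_j\mathbb E_\pi[y\,a_jG_j^\kappa]-(1-\kappa)\sum_j\sum_{i:k_i<j}y_iw_i^{(j-1)}a_jG_j^\kappa.\tag{13}$$
Telescoping also gives
$$\sum_j\kappa a_jG_j^\kappa=1-\prod_j(1-\kappa a_j).\tag{14}$$

**Step 4: The variance process.** Take $y=1$ and $\kappa=1/2$. The left side of (13) is nonnegative, so $V_{\rm old}\le2\Xi_1+2V_{\rm new}$. By (14), $V_{\rm new}\le2$. Hence
$$V(G^{1/2})\le6+2\,\Xi_1(G^{1/2}).$$
Using (12) with $\lambda=M/4$, and recalling that $D\le M$, we obtain
$$V(G^1)\le V(G^{1/2})\le12+16D/M\le28 .$$

**Step 5: Conclusion.** Take $y=Y$ and $\kappa=1$. Use (12) for both signs with $\lambda=\sqrt{MD/28}\le M$. Then
$$|\Xi_Y(G^1)|\le2\sqrt{28D/M}\le\varepsilon .$$
By (13) and (14),
$$J(\pi)-\hat J(\pi)=\mathbb E_\pi\Big[f\prod_j(1-a_j)\Big]-\Xi_Y(G^1).$$
Finally, $a_j\ge p\alpha_j/2$, so the product lies between $0$ and $e^{-U\bar\alpha/2}$. This proves both inequalities. ∎
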